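# One Linear Optimization per Round for All Time Scales: A Tight Fourth-Power Law for Non-stationary Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) obtain $O(T^{3/4}(1+P_T)^{1/4})$ dynamic regret and $O(\tau^{3/4}+\sqrt{\tau\log T})$ adaptive regret without projections. They run one learner per time scale, which takes $O(\log T)$ linear optimizations per round, and they ask whether $O(1)$ suffices. We determine how the scales compete for the oracle. First, we attain both bounds with at most one linear optimization in every round and no additional logarithmic factor. Second, we show that no loss sequence makes these bounds tight at many scales at once. Let $\rho_p$ be the dynamic regret at path-length about $p$, divided by $T^{3/4}p^{1/4}$. With $m$ calls per round, our method guarantees $\sum_p\rho_p^4=O(1/m)$, where $p$ ranges over the powers of two up to $T/(m\log_2^2(mT))$. Finally, we prove a matching lower bound: every learner with $mT$ calls in total can be forced to have $\rho_p=\Omega((ms)^{-1/4})$ at $s$ scales simultaneously. The optimal normalized regret at the $s$-th hardest scale is therefore $\Theta((ms)^{-1/4})$, and one algorithm attains it for all $s$.

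## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal K$ in round $t$ and then pays a convex loss $f_t(x_t)$. A projection-free learner accesses $\mathcal K$ through a linear optimization (LO) oracle. With one call per round, the optimal dimension-free static regret is $\Theta(T^{3/4})$ (Hazan and Kale, 2012; Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026).

Two stronger measures are used when the environment changes. The *dynamic regret* (Zinkevich, 2003) is

$$\text{D-Regret}_T(u_1,\dots,u_T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),$$

and is bounded in terms of the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. The *strongly adaptive regret* (Daniely et al., 2015) is a maximum over intervals $I\subseteq[T]$:

$$\text{SA-Regret}_T(\tau)=\max_{|I|=\tau}\ \max_{u\in\mathcal K}\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big).$$

Both measures require good performance at about $\log T$ time scales. The methods POLD and POLA of Wang et al. (2023) give each scale its own expert and its own oracle calls. Reducing the resulting $O(\log T)$ calls per round to $O(1)$ is the open problem of that paper. A fixed division of one call among the experts does not solve it. Some expert receives only an $O(1/\log T)$ share, and by the static lower bound its worst-case guarantee grows by a factor $(\log T)^{1/4}$.

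Our starting point is that the experts cannot all face their worst case together. A suitably designed expert needs many calls only when the gradients oscillate at its own frequency. Oscillations at different frequencies are nearly orthogonal, so bounded gradients have a bounded amount of energy to divide among the scales.

This suggests a quantitative law. Informally, a scale with a fraction $e$ of the energy and $c$ calls per round should have regret $e^{1/2}c^{-1/4}\tau^{3/4}$. If $c=me$, the fourth powers of the normalized regrets add up to $1/m$. The main difficulty is that calls must be assigned before the energy is observed, while the adversary can keep moving the energy between scales.

**Contributions.**

- We answer the question of Wang et al. (2023). A deterministic method attains their dynamic and adaptive regret bounds with one gradient and at most one LO call in each round (Theorem 1).
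- We prove the fourth-power law for this method, both for intervals and for path-lengths (Theorem 2).
- We prove a multi-scale lower bound for all learners (Theorem 3). It shows that the law has the optimal dependence on the number of scales and on the oracle budget.

## 2 Related work

### 2.1 Dynamic and adaptive regret

With projections, the optimal dynamic regret is $\Theta(\sqrt{T(1+P_T)})$ (Zhang et al., 2018), and $\tilde O(\sqrt\tau)$ adaptive regret is achievable (Daniely et al., 2015). Zhao et al. (2022) reduce the number of projections per round in such ensembles to one. Their reduction relies on a projection onto $\mathcal K$, which one LO call does not provide.

Garber and Kretzu (2022) obtain $O(T^{3/4})$ regret on every interval with $O(T)$ LO calls, and Wang et al. (2023) use that algorithm as their expert. Lu et al. (2023) obtain $\tilde O(\sqrt\tau)$ adaptive regret with a membership oracle. Zhang et al. (2023) apply Haar wavelets to the comparator sequence. We apply a Haar decomposition to the gradients in order to allocate oracle calls.

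### 2.2 Oracle lower bounds

Sinha (2026) proves an $\Omega(T^{3/4}m^{-1/4})$ static lower bound for deterministic learners with $m$ calls per round. Weibel et al. (2026) and Aggarwal (2026) prove it for randomized learners and give matching algorithms for $m\le T$. Aggarwal also treats total budgets. Our construction builds on the hidden chain of Weibel et al. and on Aggarwal's feasibility argument.

| Result | LO calls per round | Guarantee |
|---|---|---|
| Garber and Kretzu (2022) | $O(1)$ on average | $O(T^{3/4})$ on every interval |
| Wang et al. (2023) | $O(\log T)$ on average | normalized regret $O(1)$ at each scale |
| Aggarwal (2026); Weibel et al. (2026) | $m$ | normalized static regret $\Theta(m^{-1/4})$ |
| Theorem 1 | at most $1$ | normalized regret $O(1)$ at each scale |
| Theorems 2 and 3 | $m$ | normalized regret $\Theta((ms)^{-1/4})$ at the $s$-th hardest scale |

**Summary.** The earlier upper bounds pay for each scale separately, and the earlier lower bounds concern a single scale. Neither describes which regrets can occur together in one run.

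## 3 Main results

We state the model, describe the method, and then give the upper and lower bounds. All proofs are in the appendices.

### 3.1 Assumptions

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, contains $0$, and has Euclidean diameter at most $D$.

**Assumption 2.** Each $f_t$ is convex. After playing $x_t$, the learner obtains $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$.

**Assumption 3.** The learner knows $T,G,D,d$. It learns about $\mathcal K$ only through a fixed oracle that maps $c$ to a point of $\arg\min_{x\in\mathcal K}\langle c,x\rangle$. It must be feasible almost surely for every domain, oracle and loss sequence satisfying these assumptions.

We take $T\ge16$ and the per-round budget $m\le T$ to be powers of two, and put $\ell=\log_2(mT)$. Other horizons can be padded with zero losses. The symbol $\lesssim$ hides an absolute constant. A *dyadic interval* is a set $\{(j-1)2^k+1,\dots,j2^k\}$ with $j\in\mathbb Z$ and $k\ge0$. We write $P_I$ for the path-length of the comparators within an interval $I$.

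### 3.2 One linear optimization per round

Let $m=1$ and rescale so that $G=D=1$. Then $\mathcal K$ lies in the unit ball $\mathcal B$. The method has three parts: experts, a scheduler and a meta algorithm.

**Experts.** There is one expert for each $n\in\mathcal N=\{2^{20},2^{21},\dots,T\}$. Its *blocks* are the dyadic intervals of length $n$, and its output $x_t^n$ is constant on each block.

For a dyadic interval $J$, let $J^-$ and $J^{--}$ be its translates by $-|J|$ and $-2|J|$. Let $\bar g_J$ be the mean gradient on $J$, with $g_t=0$ outside $[T]$. Define

$$d_J=\sqrt{|J|}\,(\bar g_J-\bar g_{J^{--}}),\qquad w_J=\|d_J\|^2\le4|J|.$$

We call $w_J$ the *energy* of $J$.

The expert outputs $0$ on its first block. The later blocks alternate between two copies of Algorithm 1, which we call *lanes*. A lane computes its point for $J$ during $J^-$. It also keeps a *bid* $q$, which rises when the energy is large relative to the calls received. The constants are

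$$A=5000,\qquad \beta_n=\frac1{16}\Big(n^{-1/2}+\min\{n/\ell,\ \ell/n\}^{1/2}\Big),\qquad \alpha_n=\frac{\beta_n}{2A}.$$

Summing geometric series gives $\sum_{n\in\mathcal N}\beta_n\le1/2$.

> **Algorithm 1: one lane of expert $n$.** Start with $y=0$, $W=M=0$ and $q=1$. For each block $J$ of the lane:
>
> 1. Set $\Lambda=\sqrt{1+W}$. During $J^-$, use the calls offered by the scheduler to run the stages $\sigma=1,2,4,\ldots\le\Lambda$ in order. Stage $\sigma$ uses Frank–Wolfe (Appendix A) to find $x\in\mathcal K$ with
> $$\langle\sqrt n\,\bar g_{J^{--}}+\sigma(x-y),\ x-u\rangle\le1\quad\text{for all }u\in\mathcal K.\tag{1}$$
> Let $N_J$ be the number of calls offered during $J^-$, whether used or not.
> 2. Let $(\sigma,x_J)$ come from the last completed stage. Output $x_J$ throughout $J$.
> 3. After $J$, set $W\leftarrow W+w_J$, $M\leftarrow M+1$ and $\Lambda'=\sqrt{1+W}$. Update
> $$y\leftarrow\Pi_{\mathcal B}\Big(y-\frac{d_J-\sigma(x_J-y)}{2\Lambda'}\Big),\qquad q\leftarrow\max\Big\{1,\ q\Big(1+\alpha_n\Big(\frac{w_J}{N_J}-A\Big)\Big)\Big\}.$$
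> 4. If $M^2\ge W$, reset $W=M=0$.

Here $\Pi_{\mathcal B}$ only rescales a vector into the unit ball. Blocking with an infeasible auxiliary point follows Garber and Kretzu (2022), and the two lanes follow Aggarwal (2026). Predicting a gradient by an earlier one is the idea of optimistic online learning (Chiang et al., 2012; Rakhlin and Sridharan, 2013).

**Scheduler and meta algorithm.** The scheduler gives expert $n$ a base rate $\beta_n$ and divides a further half call per round in proportion to the bids. The meta algorithm is the standard multiplicative update for sleeping experts (Blum and Mansour, 2007; Gaillard et al., 2014), applied on dyadic intervals as in Daniely et al. (2015).

> **Algorithm 2.** Give each expert zero credit. For each $n\in\mathcal N$ and dyadic $I\subseteq[T]$, set $Z_{n,I}=1$ and $\eta_I=\min\{1/2,\sqrt{\ell/|I|}\}$. In round $t$:
>
> 1. Play $x_t=\sum\eta_IZ_{n,I}\,x_t^n\big/\sum\eta_IZ_{n,I}$, with both sums over the pairs $(n,I)$ such that $t\in I$.
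> 2. Observe $g_t$. For these pairs, multiply $Z_{n,I}$ by $1+\eta_I\langle g_t,x_t-x_t^n\rangle$.
> 3. Let $q_n(t)$ be the bid of the lane of expert $n$ that is now in Step 1 of Algorithm 1, and let $Q_t=\sum_nq_n(t)$. Add $\beta_n+q_n(t)/(2Q_t)$ to the credit of each expert $n$.
> 4. If some expert has credit at least $1$, offer one call to the smallest such $n$ and subtract $1$ from its credit.
> 5. Update the lanes whose blocks end in round $t$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 makes at most one LO call in each round. For every comparator sequence and every $\tau$, it guarantees*

$$\text{D-Regret}_T(u_1,\dots,u_T)\lesssim GD\,T^{3/4}(1+P_T/D)^{1/4},$$

$$\text{SA-Regret}_T(\tau)\lesssim GD\big(\tau^{3/4}+\sqrt{\tau\log T}\big).$$

*More generally, its dynamic regret on any interval $I$ with $|I|\ge\ell^2$ is $\lesssim GD\,|I|^{3/4}(1+P_I/D)^{1/4}$.*

**Remark.** The two displayed bounds are those of POLA. They hold here for every realized loss sequence, and the limit of one call is not amortized. The remaining work is $O(d\log T+\log^2T)$ per round.

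### 3.3 The fourth-power law

Theorem 1 bounds each scale separately. To compare the scales within one run, define

$$\rho_p=\frac{\big[\max_{P_T\le(p-1)D}\text{D-Regret}_T(u_1,\dots,u_T)\big]_+}{GD\,T^{3/4}p^{1/4}},\qquad p\in\mathcal P=\Big\{2^i:\ 1\le2^i\le\frac{T}{m\ell^2}\Big\}.$$

For a dyadic interval $J$, define

$$\rho(J)=\frac{1}{GD\,|J|^{3/4}}\ \max_{I\subseteq J}\ \max_{P_I\le D}\ \sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big),$$

where $I$ ranges over subintervals, including the empty one. In particular, $\rho(J)$ bounds the normalized static regret on $J$.

To use $m$ calls per round, run the experts and the scheduler on $mT$ virtual rounds in which each $g_t$ is repeated $m$ times. Run the meta algorithm on the real rounds, using only the experts with $n\ge m$. Their outputs are determined before each real round and are constant within it.

**Theorem 2.** *Under Assumptions 1–3, this method makes at most $m$ calls in each round. For every dyadic $I\subseteq[T]$,*

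$$\sum_{\substack{J\subseteq I\text{ dyadic}\\ |J|\ge m\ell^2}}\frac{|J|}{|I|}\,\rho(J)^4\lesssim\frac1m.\tag{2}$$

*Moreover,*

$$\sum_{p\in\mathcal P}\rho_p^4\lesssim\frac1m.\tag{3}$$

**Remark.** The single term $J=I$ in (2) already gives regret $O(|I|^{3/4}m^{-1/4})$, the optimal static rate. Adding the average fourth powers at all finer scales costs only a constant factor. Bounding each scale separately would cost a factor $\log T$.

### 3.4 A matching lower bound

**Theorem 3.** *Let $S\subseteq\mathcal P$ have $s\ge1$ elements. In a dimension polynomial in $mT$, there is a distribution over domains and oracles, together with an adversary that chooses linear losses as a function of the earlier oracle replies, with the following property.*

*Consider any learner, possibly randomized, that satisfies Assumption 3 and makes at most $mT$ calls in total. With probability at least $0.99$, at least half of the values $p\in S$ satisfy*

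$$\rho_p\ge\frac1{11}(ms)^{-1/4}.$$

*For each such $p$, the same bound holds for $\rho(J)$ on at least half of the dyadic intervals $J\subseteq[T]$ of length $T/p$. For a deterministic learner, the domain, oracle and losses can all be fixed in advance.*

Sort the values $\rho_p$, $p\in\mathcal P$, as $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$. Inequality (3) gives $s\rho_{(s)}^4\lesssim1/m$, and Theorem 3 with $2s$ scales gives the converse.

**Corollary 4.** *For $1\le s\le|\mathcal P|/2$, the minimax value of $\rho_{(s)}$ with $m$ calls per round is $\Theta((ms)^{-1/4})$. One deterministic algorithm attains it for all $s$ simultaneously.*

**Remark.** The exponent $4$ cannot be lowered: for constant $m$ and $0<r<4$, the adversary forces $\sum_p\rho_p^r=\Omega((\log T)^{1-r/4})$. With one call per round, the guarantee of Wang et al. (2023) can be improved at the median scale by a factor of order $(\log T)^{1/4}$, and by no more. With their budget of $\Theta(\log T)$ calls, the optimal improvement is of order $(\log T)^{1/4}$ at the hardest scale and $(\log T)^{1/2}$ at the median scale.

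## 4 Conclusion and future work

A single LO call per round can serve all time scales, and the regrets at different scales obey a tight fourth-power law. We have not optimized the constants, which are large.

The lower bound uses high dimension, and against a randomized learner its adversary observes the oracle replies. Whether randomization improves the law against an oblivious adversary remains open.

## Appendix A. The Frank–Wolfe subroutine

Stage $\sigma$ runs Frank–Wolfe with exact line search, starting at $0$, on

$$F(x)=\sqrt n\,\langle\bar g_{J^{--}},x\rangle+\frac\sigma2\|x-y\|^2.$$

Each call gives the gap $\max_{u\in\mathcal K}\langle\nabla F(x),x-u\rangle$. The stage stops when the gap is at most $1$, which is condition (1).

For a $\sigma$-smooth convex function on a set of diameter at most $1$, the error after $i\ge1$ steps is at most $2\sigma/(i+2)$ (Jaggi, 2013, Theorem 1). It is therefore at most $1$ after $2\sigma$ steps. While the gap exceeds $1$, a step of size $1/\sigma$ lowers $F$ by more than $1/(2\sigma)$, so at most $2\sigma$ further steps occur. The stage thus uses at most $5\sigma$ calls, and all stages through $\sigma$ use at most $10\sigma$.

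If $N_J\ge5$, the first stage is completed. The last completed stage has either $2\sigma>\Lambda$ or $20\sigma>N_J$. Hence

$$\sigma\le\Lambda,\qquad\frac1\sigma\le\frac2\Lambda+\frac{20}{N_J}.\tag{4}$$

## Appendix B. Theoretical analysis

In B.1–B.6 we take $G=D=1$ and use $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle\le1$. We assume $mT\ge2^{40}$, since otherwise the upper bounds are trivial. Lemmas 5, 6, 7 and 9 are stated for $m=1$. They hold for every sequence with $\|g_t\|\le1$, so they also apply to the virtual rounds.

### B.1 Proof of Theorem 1

The first lemma bounds the total energy of all scales.

**Lemma 5.** *For any finite interval $I\subset\mathbb Z$, the sum of $w_J$ over all dyadic $J$ with $J^{--}\cup J\subseteq I$ is at most $192|I|$.*

The second lemma shows that, on average, each expert receives enough calls for its energy.

**Lemma 6.** *Every lane block in $[T]$ has $N_J\ge32$. Any $M$ consecutive blocks in $[T]$ of a lane of expert $n$ satisfy*

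$$\sum_J\frac{w_J}{N_J}\lesssim M+\frac{\min\{\ell,M\}}{\beta_n}.$$

The resets in Step 4 of Algorithm 1 divide each lane into *epochs*. The epochs depend only on the gradients, so we complete the last one using $g_t=0$ for $t>T$. Let epoch $E$ have $M_E$ blocks and total energy $W_E$. Then

$$W_E\le M_E^2,\qquad M_E\le4n,\qquad M_E^2\le4W_E\ \text{ if }M_E\ge2.\tag{5}$$

The first inequality is the reset rule. The second follows from $w_J\le4n$. The third holds because no reset occurred one block earlier, so that $W_E>(M_E-1)^2$.

Let $H_n(I)$ be the largest $M_E$ among the epochs of expert $n$ that have a block inside $I$. Set $H_n(I)=0$ if there is none.

**Lemma 7.** *For every expert $n$, interval $I\subseteq[T]$ and comparator sequence,*

$$\sum_{t\in I}\langle g_t,x_t^n-u_t\rangle\lesssim\frac{|I|}{\sqrt n}+\big(n+\sqrt n\,H_n(I)\big)(1+P_I)+\sqrt\ell\,\Big(n+\min\Big\{\ell,\frac{|I|}n\Big\}\Big).$$

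**Lemma 8.** *For every expert $n$ used by the meta algorithm and every interval $I\subseteq[T]$,*

$$\sum_{t\in I}\langle g_t,x_t-x_t^n\rangle\lesssim\sqrt{|I|\ell}.$$

To prove the theorem, fix $I$ and put $p=1+P_I$. If $|I|/p<2^{40}$, the regret is at most $|I|\le2^{10}|I|^{3/4}p^{1/4}$.

Otherwise choose $n\in\mathcal N$ with $\sqrt{|I|/p}\le n<2\sqrt{|I|/p}$. Since $H_n(I)\le4n$, Lemmas 7 and 8 bound the regret by a constant times

$$|I|^{3/4}p^{1/4}+\sqrt{|I|\ell}+\sqrt\ell\,\min\{\ell,\sqrt{|I|p}\}.$$

For $p=1$, the last term is at most $\sqrt{|I|\ell}$, which gives the adaptive bound. For $|I|\ge\ell^2$, each of the last two terms is at most $|I|^{3/4}$, which gives the dynamic bounds. This case includes $I=[T]$. ∎

### B.2 Proof of Lemma 5

Let $\tilde g\in\ell_2(\mathbb Z;\mathbb R^d)$ equal $g$ on $I$ and $0$ elsewhere. Let $a_k$ be obtained by averaging $\tilde g$ over each dyadic interval of length $2^k$. These averaging maps are orthogonal projections onto nested subspaces, so

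$$\sum_{k\ge0}\|a_k-a_{k+1}\|^2\le\|\tilde g\|^2\le|I|.$$

Let $U_k$ be the shift by $2^k$, and put $V_k=\|(1-U_k)a_k\|^2$. The sequence $(1-U_k)a_{k+1}$ vanishes on one half of each dyadic interval of length $2^{k+1}$, and equals $(1-U_{k+1})a_{k+1}$ on the other half. Its squared norm is therefore $V_{k+1}/2$.

Write $a_k=(a_k-a_{k+1})+a_{k+1}$ and use $(b+c)^2\le3b^2+\frac32c^2$. This gives

$$V_k\le12\|a_k-a_{k+1}\|^2+\tfrac34V_{k+1}.$$

Since $V_k\le4|I|^22^{-k}$, the series $\sum_kV_k$ converges. Summing the last display gives $\sum_kV_k\le48|I|$. The sum in the lemma is at most

$$\sum_k\|(1-U_k^2)a_k\|^2\le4\sum_kV_k\le192|I|.\qquad∎$$

### B.3 Proof of Lemma 6

**Calls received.** At most one unit of credit is added per round. We claim that the experts with block length at most $n$ have total credit at most $\log_2n$ at the end of every round. If one of them is served in a round, their total does not increase. If none is served, each has credit less than $1$. The claim follows by induction.

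Let $q_J$ be the bid of the lane during $J^-$, and let $\pi_J$ be the harmonic mean of $Q_t$ over $t\in J^-$. The credit added during $J^-$ is $n\beta_n+nq_J/(2\pi_J)$. For $n\ge2^{20}$ we have $n\beta_n\ge\sqrt n/16\ge2\log_2n$. Thus

$$N_J\ge\frac{n\beta_n}2+\frac{nq_J}{2\pi_J}\ge32.$$

With $c_J=w_J/N_J$, it follows that

$$c_J\le8/\beta_n,\qquad |J|\,q_Jc_J\le2w_J\pi_J.\tag{6}$$

**An embedding inequality.** Fix $t\le T$, and let $\mathcal F$ be the set of lane blocks, over all experts, that have ended by round $t$. We show that

$$\sum_{J\in\mathcal F}w_J\pi_J\le2304\sum_{r\le t}Q_r.\tag{7}$$

This is the level-set argument for dyadic versions of the embedding theorem of Carleson (1962).

For $\theta>0$, consider the intervals $J^-$ with $J\in\mathcal F$ and $\pi_J>\theta$. The maximal ones are disjoint subsets of $[t]$. Let $R$ be one of them.

If $J^-\subseteq R$, then $J^{--}\cup J$ lies in the interval of length $3|R|$ centered on $R$. By Lemma 5, these blocks have total energy at most $576|R|$. Also, the mean of $1/Q_r$ over $R$ is less than $1/\theta$, so at least half of the rounds in $R$ have $Q_r>\theta/2$. Therefore

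$$\sum_{J\in\mathcal F:\ \pi_J>\theta}w_J\le1152\,\big|\{r\le t:\ 2Q_r>\theta\}\big|.$$

Integrating over $\theta$ proves (7).

**The bids stay bounded.** Let $q_J'$ be the bid after the update for $J$. Since $q_J\ge1$ and $\alpha_nA\le1/2$, the maximum with $1$ in that update adds at most $\alpha_nA$. Hence

$$\frac{|J|}{\alpha_{|J|}}(q_J'-q_J)\le|J|\,q_J(c_J-A)+A|J|.\tag{8}$$

Let $\mathcal U$ contain the first block outside $\mathcal F$ from each lane. Every block whose preparation has begun by round $t$ belongs to $\mathcal F\cup\mathcal U$. So (6) and (7) give

$$\sum_{J\in\mathcal F}|J|\,q_Jc_J\le4608\sum_{r\le t}Q_r\le A\sum_{J\in\mathcal F\cup\mathcal U}|J|\,q_J.$$

Sum (8) over $\mathcal F$. The left side telescopes within each lane. Using the last display and $1/\alpha_n\le32A\sqrt n$, we obtain

$$\sum_{J\in\mathcal U}\Big(\frac1{\alpha_{|J|}}-A\Big)|J|\,q_J\le2\sum_{n\in\mathcal N}\frac n{\alpha_n}+AT\ell\le65A\ell T^{3/2}.$$

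Each factor $1/\alpha_{|J|}-A$ is at least $A$. Since $t$ was arbitrary, every bid is at most $65\ell T^{3/2}\le T^3$.

**Conclusion.** By (6), $\alpha_nc_J\le1$. Thus

$$\frac{q_J'}{q_J}\ge(1+\alpha_nc_J)(1-\alpha_nA)\ge\exp\big(\alpha_nc_J/2-2\alpha_nA\big).$$

Multiply over the $M$ consecutive blocks. All bids lie in $[1,T^3]$, so

$$\sum_Jc_J\le4AM+\frac{6\ln T}{\alpha_n}.$$

By (6) we also have $\sum_Jc_J\le8M/\beta_n$. These two bounds prove the lemma. ∎

### B.4 Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Fix a lane block $J$ and $u\in\mathcal K$. Let $y$ and $y'$ be the auxiliary point before and after its update. Put $\lambda=\sigma(x_J-y)$ and $r=\|x_J-y\|\le2$. By (1),

$$\sqrt n\,\langle\bar g_J,x_J-u\rangle\le1+\langle d_J-\lambda,x_J-y\rangle+\langle d_J-\lambda,y-u\rangle.$$

The first inner product is at most $\sqrt{w_J}\,r-\sigma r^2$. The projected gradient inequality bounds the second by

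$$\Lambda'\big(\|y-u\|^2-\|y'-u\|^2\big)+\frac{\|d_J-\lambda\|^2}{4\Lambda'}.$$

Since $\sigma\le\Lambda'$, the last fraction is at most $w_J/(2\Lambda')+\sigma r^2/2$. Next, (4) and $\Lambda'^2=\Lambda^2+w_J$ give

$$\sqrt{w_J}\,r-\frac{\sigma r^2}2\le\min\Big\{2\sqrt{w_J},\frac{w_J}{2\sigma}\Big\}\le\min\Big\{2\sqrt{w_J},\frac{w_J}\Lambda\Big\}+\frac{10w_J}{N_J}\le\frac{3w_J}{\Lambda'}+\frac{10w_J}{N_J}.$$

Combining these estimates,

$$\sqrt n\,\langle\bar g_J,x_J-u\rangle\le1+\frac{4w_J}{\Lambda'}+\frac{10w_J}{N_J}+\Lambda'\big(\|y-u\|^2-\|y'-u\|^2\big).\tag{9}$$

At most $3n$ rounds of $I$ lie outside the lane blocks contained in $I$, and each costs at most $1$. On each lane block $J\subseteq I$, replace $u_t$ by the first comparator $u_J$ of that block. This costs at most $nP_I$ in total.

Now sum (9), with $u=u_J$, over the blocks of one epoch $E$ that lie in $I$. Within the epoch, $\Lambda'$ is nondecreasing, and by (5) it is at most $\sqrt2M_E$. Also

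$$\sum_J\frac{w_J}{\Lambda'}\le2\sqrt{1+W_E}\le3M_E.$$

On $\mathcal B$, squared distances are at most $4$ and are $4$-Lipschitz in each argument. Summation by parts therefore bounds the sum of the last terms of (9) by $4\sqrt2M_E(1+P_E)$, where $P_E$ is the path-length of these comparators $u_J$.

In each lane, all but at most two of the relevant epochs lie entirely in $I$. Hence $\sum_EM_E\le|I|/n+2H_n(I)$ and $\sum_EP_E\le P_I$. Summing over both lanes and applying Lemma 6,

$$\sum_{J\subseteq I}\sqrt n\,\langle\bar g_J,x_J-u_J\rangle\lesssim\frac{|I|}n+H_n(I)(1+P_I)+\frac{\min\{\ell,|I|/n\}}{\beta_n}.$$

Multiply by $\sqrt n$ and use $\sqrt n/\beta_n\le16\max\{n/\sqrt\ell,\sqrt\ell\}$. ∎

**Proof of Lemma 8.** The choice of $x_t$ keeps the sum of all weights $Z_{n,I}$ constant, and this sum is at most $2T\ell$. Put $r_t=\langle g_t,x_t-x_t^n\rangle\in[-1,1]$. For dyadic $I$, the inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives

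$$\sum_{t\in I}r_t\le\frac{\ln(2T\ell)}{\eta_I}+\eta_I|I|.$$

This is $\lesssim\sqrt{|I|\ell}$ when $|I|>4\ell$. For shorter intervals, the trivial bound $|I|$ suffices. A general interval is a disjoint union of dyadic intervals with at most two of each length, and their bounds form a geometric series. ∎

### B.5 Proof of Theorem 2

We compare each interval with an expert chosen according to the observed energy.

**Lemma 9.** *To each dyadic $J\subseteq[T]$ with $|J|\ge\max\{\ell^2,2^{40}\}$, one can assign an expert $n(J)\ge\sqrt{|J|}$ with two properties.*

1. *On every subinterval of $J$, its linearized regret against comparators of path-length at most $1$ is $\lesssim|J|/\sqrt{n(J)}$.*
2. *For every dyadic $I\subseteq[T]$, the sum of $|J|^2/n(J)^2$ over these intervals $J\subseteq I$ is $\lesssim|I|$.*

**Proof of (2).** Intervals with $m|J|<2^{40}$ occur only when $m$ is bounded by a constant. Since $\rho(J)^4\le|J|$, they contribute $O(1)=O(1/m)$.

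For any other $J$ in (2), let $J'$ be the corresponding virtual interval, of length $m|J|$. Lemma 9 gives an expert $n(J')\ge\sqrt{m|J|}\ge m$, so the meta algorithm uses this expert. Its real regret is its virtual regret divided by $m$. Together with Lemma 8, this gives

$$|J|\,\rho(J)^4\lesssim\frac1{|J|^2}\Big(\frac{|J|}{\sqrt{n(J')}}+\sqrt{|J|\ell}\Big)^4\lesssim\frac1{m^2}\,\frac{|J'|^2}{n(J')^2}+\ell^2.$$

By Lemma 9, the first terms sum to $O(|I|/m)$. There are at most $2|I|/(m\ell^2)$ intervals, so the second terms do too. This proves (2).

**Proof of (3).** Let $\tau_0$ be the smallest power of two that is at least $m\ell^2$. Let $\mu_\tau^4$ be the average of $\rho(J)^4$ over the dyadic intervals in $[T]$ of length $\tau$. Inequality (2) with $I=[T]$ says that $\sum_{\tau\ge\tau_0}\mu_\tau^4\lesssim1/m$.

Fix $p\in\mathcal P$ and comparators with $P_T\le p-1$. Cut $[T]$ at the multiples of $T/p$. Also cut whenever the path-length within the current piece would exceed $1$. This gives at most $2p$ pieces, each of length at most $T/p$ and path-length at most $1$.

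A piece of length at most $\tau_0$ meets at most two dyadic intervals of length $\tau_0$. By (2), its regret is $\lesssim\tau_0^{3/4}m^{-1/4}$.

For a power of two $\tau>\tau_0$, consider the pieces with length in $(\tau/2,\tau]$. Each meets at most two dyadic intervals of length $\tau$, and each such interval meets at most three of these pieces. By Hölder's inequality, their total regret is at most

$$\tau^{3/4}(4p)^{3/4}\big(3(T/\tau)\mu_\tau^4\big)^{1/4}.$$

Dividing by $T^{3/4}p^{1/4}$ gives

$$\rho_p\lesssim\Big(\frac{p\tau_0}T\Big)^{3/4}m^{-1/4}+\sum_{\tau_0<\tau\le T/p}\Big(\frac{p\tau}T\Big)^{1/2}\mu_\tau.$$

Since $p\tau_0\le T$, the fourth powers of the first term sum over $p$ to $O(1/m)$. In the index $\log_2(T/p)$, the second term is the convolution of $(\mu_\tau)$ with the summable sequence $(2^{-j/2})_{j\ge0}$. Young's inequality in $\ell_4$ now proves (3). ∎

### B.6 Proof of Lemma 9

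Let $n=n(J)$ be the smallest power of two with $n\ge\sqrt{|J|}$ that satisfies at least one of

$$\text{(a)}\quad n\ge(|J|^2/\ell)^{1/3},\qquad\qquad\text{(b)}\quad H_{2n}(J)>|J|/n.$$

Since $|J|\ge\ell^2$, we have $\ell\le n\le2(|J|^2/\ell)^{1/3}$. Since $|J|\ge2^{40}$, both $n$ and $2n$ belong to $\mathcal N$.

**Property 1.** If $n<2\sqrt{|J|}$, then (5) gives $H_n(J)\le4n\le16|J|/n$. Otherwise $n/2$ is a candidate that fails (b), so $H_n(J)\le2|J|/n$. Lemma 7 therefore bounds the regret by $O(|J|/\sqrt n+n\sqrt\ell)$. The upper bound on $n$ gives $n\sqrt\ell\lesssim|J|/\sqrt n$.

**Property 2.** We divide the intervals $J\subseteq I$ into three classes.

First, suppose (a) holds. Then $|J|^2/n^2\le|J|(\ell^2/|J|)^{1/3}$. Summing over positions and then over dyadic lengths $|J|\ge\ell^2$ gives $O(|I|)$.

Second, suppose $n(J)>\sqrt{|I|}$. Since $\sum_{J\subseteq I}|J|^2\le2|I|^2$, these intervals contribute at most $\sum_{n>\sqrt{|I|}}2|I|^2/n^2\lesssim|I|$, where $n$ runs over powers of two.

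Every remaining $J$ satisfies (b) and has $n\le\sqrt{|I|}$. Charge it to an epoch $E$ of expert $2n$ that has a block inside $J$ and satisfies $M_E>|J|/n\ge2$.

This epoch spans at most $4nM_E$ rounds. For each length $\tau<nM_E$, it meets at most $6nM_E/\tau$ dyadic intervals of that length. By (5), its total charge is at most

$$\sum_{\tau<nM_E}\frac{6nM_E}\tau\cdot\frac{\tau^2}{n^2}\le12M_E^2\le48W_E.$$

A charged epoch meets $I$ and, by (5), spans at most $32n^2\le32|I|$ rounds. Its blocks and their translates by $-4n$ therefore lie within distance $36|I|$ of $I$. Distinct epochs have distinct blocks, so Lemma 5 gives $\sum_EW_E\le192\cdot73|I|$. ∎

### B.7 Proof of Theorem 3

We build one chain of points for each scale, in mutually orthogonal subspaces. Each loss acts on all chains, while each call advances at most one. As in Weibel et al. (2026), a point of a chain is a shared walk plus a private direction. By rescaling, it suffices to take $G=1$ and $D=3$.

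**The domain.** For $p\in S$, set

$$k_p=\Big\lceil\sqrt{2mT/(sp)}\Big\rceil,\qquad\varepsilon_p=k_p^{-1/2},\qquad L_p=pk_p^2,\qquad L=\max_pL_p.$$

Since $s\le\ell$ and $p\le T/\ell^2$, we have $sp\le mT$. Hence $k_p\le3\sqrt{mT/(sp)}$, and

$$\frac{2mT}s\le L_p\le9mT,\qquad\varepsilon_p\ge\frac1{\sqrt3}\Big(\frac{sp}{mT}\Big)^{1/4}.\tag{10}$$

Divide $[L_p]$ into $p$ consecutive *groups*. Divide each group into $k_p$ consecutive *phases* of $k_p$ indices. Let $\phi(i)$ be the phase of index $i$.

Introduce a direction $z_{p,i}$ for each index and a direction $e_{p,\phi}$ for each phase. Each direction has its own set of $b$ coordinates, on which it is an independent uniform element of $\{\pm b^{-1/2}\}^b$. The directions are thus orthonormal. Define

$$v_{p,i}=z_{p,i}+\varepsilon_p\sum_{\substack{\phi\le\phi(i)\\ \phi\text{ in the group of }i}}e_{p,\phi}.$$

These points have norm at most $\sqrt2$ and nonnegative inner products, so their mutual distances are at most $2$.

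Put $r_0=\min_p\varepsilon_p/(5\sqrt s)$, $\delta=r_0/(L+1)$ and $r_i=r_0-i\delta$. The domain is

$$\mathcal K=\operatorname{conv}\Big(r_0\mathcal B\ \cup\ \bigcup_{p\in S}\bigcup_{i\le L_p}(v_{p,i}+r_i\mathcal B)\Big).$$

It contains $0$ and has diameter at most $3$.

For a unit query $c$, a ball with center $v$ and radius $r$ has *score* $\langle c,v\rangle-r$. The oracle selects the ball of least score, breaking ties in a fixed order, and returns $v-rc$. Other nonzero queries are normalized first. The zero query receives $0$, which counts as a reply from the central ball.

**The losses.** Let $a_p$ be the largest index of chain $p$ whose ball has been selected so far, initially $0$. The chain is *exhausted* if $a_p=L_p$. Using the counters at the moment $x_t$ is played, the adversary sets $f_t=\langle g_t,\cdot\rangle$, where

$$g_t=\frac1{\sqrt{2s}}\sum_{p:\ a_p<L_p}\Big(\varepsilon_p\sum_{\substack{i\le a_p\\ \phi(i)=\phi(a_p+1)}}z_{p,i}-e_{p,\phi(a_p+1)}\Big).$$

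The summands are orthogonal and have squared norm at most $2$, so $\|g_t\|\le1$.

For an unexhausted chain, let $u_t^p$ be the last point $v_{p,i}$ in the group of $a_p+1$. Direct computation gives

$$\langle g_t,v_{p,i}\rangle=0\quad(p\in S,\ i\le a_p),\qquad\langle g_t,u_t^p\rangle=-\frac{\varepsilon_p}{\sqrt{2s}}.\tag{11}$$

**Each call advances at most one chain by one index.** Call $z_{p,i}$ *exposed* if $i\le a_p$. Call $e_{p,\phi}$ exposed if the chain is exhausted or $\phi\le\phi(a_p+1)$. All other directions are *hidden*.

Put $\theta=\delta/(5L)$. A unit query is *typical* if its inner product with every hidden direction has absolute value at most $\theta$. The coefficients of $v_{p,i}$ sum to at most $1+\sqrt{k_p}\le2L$. For a typical query, hidden directions therefore change each score by at most $2\delta/5$.

Consider a typical query and an index $i\ge a_p+2$.

- If $i$ is in the group of $a_p+1$, the two centers have the same exposed part. The ball at $a_p+1$ has a radius larger by at least $\delta$, so its score is strictly smaller.
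- If $i$ is in a later group, its center has no exposed part, and the central ball has a strictly smaller score.

Thus a typical query cannot skip an index.

To show that all queries are typical, fix the learner's random seed. Fix also a sequence of fewer than $mT$ ball labels that skips no index. Simulate the game with replies $v-rc$ taken from these prescribed balls, and with the corresponding losses. The next query, if there is one, depends only on the directions exposed by this sequence.

By Hoeffding's inequality, the normalized query has inner product exceeding $\theta$ in absolute value with a given hidden direction with probability at most $2e^{-b\theta^2/2}$. There are at most $2sL$ directions and at most $mT(1+sL)^{mT}$ label sequences. A union bound gives failure probability at most

$$4sL\,mT\,(1+sL)^{mT}e^{-b\theta^2/2}.$$

This is at most $0.01$ for some $b$ polynomial in $mT$. Outside this event, induction on the calls shows that the real game is one of the simulated games and skips no index.

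On the good event, $\sum_pa_p\le mT$. By (10), at most $s/2$ chains are exhausted.

**The learner stays in the known hull.** We use the argument of Aggarwal (2026). For a vector of counters $a$, let $\mathcal K_a$ be the convex hull of the central ball and the balls with $i\le a_p$. Equip it with the same oracle rule, restricted to these balls.

There are finitely many sign patterns, counter vectors and possible loss sequences. By Assumption 3, for almost every seed the learner is feasible on all the resulting instances simultaneously.

Take such a seed, and let $a$ be the actual counters when $x_t$ is played. Running the learner on $\mathcal K_a$ with the realized losses reproduces every earlier reply, and hence reproduces $x_t$. Therefore $x_t\in\mathcal K_a$. By (11), $\langle g_t,x_t\rangle\ge-r_0$.

**The regret.** Let $p$ be a chain that is never exhausted. By (10) and (11), in every round

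$$\langle g_t,x_t-u_t^p\rangle\ge\frac{\varepsilon_p}{\sqrt{2s}}-r_0\ge\frac{\varepsilon_p}{2\sqrt s}\ge\frac1{2\sqrt3}\Big(\frac p{msT}\Big)^{1/4}.\tag{12}$$

The sequence $u_t^p$ changes at most $p-1$ times, each time by at most $D$. Sum (12) over $t$ and divide by $GD\,T^{3/4}p^{1/4}$. Since $GD=3$ and $6\sqrt3<11$, this gives $\rho_p\ge(ms)^{-1/4}/11$.

At least half of the $p$ dyadic intervals of length $T/p$ contain at most one change of $u_t^p$. Summing (12) over such an interval $J$ gives the same bound for $\rho(J)$.

Finally, for a deterministic learner, fix a sign pattern in the good event. This determines the whole interaction, so the losses can also be fixed in advance. ∎
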